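# Non-Asymptotic Spectral Thresholds for Random Graphs and Their Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates in multi-agent systems depend on the Laplacian of a union of communication graphs, and not only on whether that union is connected. We determine, up to a constant factor, how many random subgraphs a union needs before its Laplacian dominates a prescribed matrix with high probability. The result holds for every finite graph and all edge probabilities, with a tolerance equal to any fixed multiple of the mean Laplacian. There are only two obstructions: edges of large effective resistance, and a set of edges that is absent altogether. The logarithmic factor of the matrix Chernoff bound belongs only to the second. The proof rests on two new lower-tail inequalities for sums of independent rank-one matrices.

## I. Introduction

Unreliable communication in a multi-agent system is often modeled by a sequence of random graphs [3]. Bjorkman, Hale, Lamkin, Robinson and Thompson [1], following [2], asked how many such graphs a union needs when the network has a fixed size and only the edges of a given graph $G$ may appear. They bound the algebraic connectivity of the union from below in terms of the degrees of $G$, and deduce a bound on the probability of connectedness.

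For connectedness with failure probability $\delta\le 1/n$, the minimum cut determines the number of graphs up to a constant factor [4]. Convergence rates require more, namely a lower bound on the Laplacian. This paper gives the corresponding characterization of that stronger property.

The answer is a deterministic test. Delete from $G$ every edge whose effective resistance is too large for the number of times it is expected to appear. Then delete any further set of edges that is entirely absent with probability at least $\delta$. Up to a constant factor in the number of graphs and a small tolerance, the union dominates a given matrix with probability $1-\delta$ if and only if every graph left by these deletions does.

Earlier bounds for random subgraphs of a general graph [5]–[8] are sufficient conditions. The standard one combines effective resistances with the matrix Chernoff bound [8], [9]. If $r$ bounds the norms of the normalized edge terms, its error is of order $\sqrt{r\log n}$. The bounds in [10]–[12] avoid the logarithm under moment or small-ball assumptions. If $\nu\le r$ is the largest variance of a single quadratic form, the error in [12] is of order $\sqrt{n\nu}$. We obtain the error $2\sqrt r+\sqrt{2\nu\log n}$, together with a truncated version that has a matching converse for every graph.

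Bounds of this shape are known for matrices with independent entries [16]. The results of [13], [14] compare general sums with a model from free probability, but for non-Gaussian sums they need $r$ to be below a negative power of $\log n$. Closest to our inequality is Tropp's theorem [15], which compares the smallest eigenvalue with that of a Gaussian matrix and has the same term $\sqrt{2\nu\log n}$. It leaves the Gaussian eigenvalue to be estimated, whereas our comparison matrix is deterministic. Our potential function is modeled on Lehner's variational formula [17], and we follow it through rank-one updates as in the barrier method [10], [18].

Section II gives definitions and states the problem. Section III proves the matrix inequalities, and Section IV uses them to solve the problem. Section V treats specific graphs, and Section VI concludes.

## II. Review of Graph Theory and Problem Statement

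### A. Basic Graph Theory

Let $G=(V,E)$ be a connected graph on $n\ge2$ nodes with edge weights $c_e>0$. For $e=ij$, let $b_e$ be the difference of the $i$th and $j$th coordinate vectors. For $F\subseteq E$ put
$$L_F=\sum_{e\in F}c_eb_eb_e^T,\qquad L=L_E .$$
We regard these matrices as operators on the vectors with coordinate sum zero. There $L$ is invertible, and the algebraic connectivity $\lambda_2$ is the smallest eigenvalue. We write $\preceq$ for the semidefinite order.

The *leverage* of $e$ is $\ell_e=c_eb_e^TL^{-1}b_e$. For unit weights it is the effective resistance of $e$. The vectors $z_e=\sqrt{c_e}\,L^{-1/2}b_e$ satisfy $\sum_e z_ez_e^T=I$ and $|z_e|^2=\ell_e$. Hence
$$\ell_e\le1,\qquad L_F\preceq\Big(\sum_{e\in F}\ell_e\Big)L. \tag{1}$$

### B. Random Graphs

Each edge $e$ is present independently with probability $p_e\in(0,1)$, and $\xi_e$ is the indicator of this event. We study
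$$\hat L=\sum_{e}\frac{\xi_e}{p_e}\,c_eb_eb_e^T,\qquad \mathbb E\hat L=L .$$
If $c_e=p_e$, this is the ordinary Laplacian of the random graph. In the model $\mathcal G(G,p)$ of [1], where $c_e=1$ and $p_e=p$, it is the ordinary Laplacian divided by $p$.

The *intensity* of $e$ is $w_e=-\log(1-p_e)$. A set $F$ is entirely absent with probability $e^{-w(F)}$, where $w(F)=\sum_{e\in F}w_e$. A union of independent random graphs is again a random graph, and its intensities are the sums of the individual ones. We write $\hat L_T$ for the matrix $\hat L$ of a union of $T$ identically distributed graphs, which has intensities $Tw_e$.

**Definition 2.1.** Let $E(r)=\{e:\ell_e\le rw_e\}$. A symmetric matrix $A$ is *$(r,\sigma)$-supported* if
$$L_{E(r)\setminus F}\succeq A\quad\text{for every }F\subseteq E\text{ with }w(F)\le\sigma. \qquad\triangle$$

This property is preserved when $r$ increases or $\sigma$ decreases.

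### C. Problem Statement

**Problem 1.** Given $G$, the edge probabilities, a target matrix $A$ and a failure probability $\delta$, find the number $T$ of graphs needed for $\mathbb P[\hat L_T\succeq A]\ge1-\delta$. ⋄

The target $A=\gamma I$ asks for algebraic connectivity at least $\gamma$. The target $A=\theta L$ asks for a fraction $\theta$ of the mean Laplacian, which controls all eigenvalues and effective resistances at once.

### D. Differences with Matrix Chernoff Bounds

**Proposition 1** (from [8], [9]). *If $\ell_e\le rp_e$ for all $e$, then $\mathbb P[\hat L\not\succeq(1-\epsilon)L]\le n\,e^{-\epsilon^2/(2r)}$ for $0<\epsilon<1$.* ◆

This bound is informative only when $r$ is at most of order $1/\log n$. Our results apply when $r$ is a small constant, and they allow some edges to violate the leverage condition. Section V-C gives a graph on which Proposition 1 overestimates the number of graphs by a factor of order $\log n$.

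## III. Lower Tails of Random Rank-One Sums

Let $\mu$ be a finite measure with bounded support on $\mathbb R^m$, and let $\Sigma=\int xx^T d\mu(x)$. Points arrive as a Poisson process with intensity $dt\otimes\mu$. Let $X_t$ be the sum of $xx^T$ over the points that have arrived by time $t$, and put $X=X_1$.

We use that $W\mapsto\operatorname{tr}e^W$ is convex and monotone, and the Golden–Thompson inequality $\operatorname{tr}e^{W+W'}\le\operatorname{tr}(e^We^{W'})$. Also, if $\mathbb E\operatorname{tr}e^{\beta W}\le m\,e^{\beta a+\beta^2v/2}$ for all $\beta>0$, then Markov's and Jensen's inequalities give
$$\mathbb P[\lambda_{\max}(W)\ge a+s]\le m\,e^{-s^2/(2v)}\quad(s>0),\qquad \mathbb E\lambda_{\max}(W)\le a+\sqrt{2v\log m}. \tag{2}$$

Both inequalities below use the same potential function. It is built from:

- constants $\beta,\eta>0$;
- a scalar $k(t)\ge0$ and a symmetric matrix $C(t)$, both affine in $t\in[0,1]$;
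- uniformly bounded functions $\phi_x(B)\ge0$ of a matrix $B\succ0$, such that $D_x:=-\nabla\phi_x(B)\succeq0$ and both $\phi_x$ and $D_x$ are continuous in $(x,B)$.

For $Y\succeq0$ define
$$H(t,B,Y)=B+\eta^2B^{-1}+k(t)\int\phi_x(B)\,xx^Td\mu(x)+C(t)-Y,$$
$$Z(t,Y)=\inf_{B\succ0}\operatorname{tr}e^{\beta H(t,B,Y)} .$$
When a point $y$ arrives, we may add $yy^T$ to $B$ as well as to $Y$. The two rank-one terms cancel, and the arrival appears instead as a decrease of the integral, spread over many directions. The next lemma ensures that this exchange costs nothing to first order.

**Lemma 3.1.** *The infimum is attained. At a minimizer $B$, with $Q=B^{-1}$ and $\rho=e^{\beta H}$, we have $B\succeq\eta I$ and*
$$\rho=\eta^2Q\rho Q+k(t)\int(x^T\rho x)\,D_x\,d\mu(x). \tag{3}$$

*Proof:* Since $H\succeq B+\eta^2B^{-1}+C(t)-Y$, the objective tends to infinity when an eigenvalue of $B$ tends to $0$ or $\infty$. So a minimizer exists. The derivative there in a symmetric direction $\Delta$ is
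$$\beta\operatorname{tr}\Big[\rho\Big(\Delta-\eta^2Q\Delta Q-k(t)\int\operatorname{tr}(D_x\Delta)\,xx^Td\mu(x)\Big)\Big].$$
It vanishes for every $\Delta$, which is (3). If $Bu=\lambda u$ with $u\ne0$, then (3) gives $u^T\rho u\ge\eta^2\lambda^{-2}u^T\rho u$. As $\rho\succ0$, we get $\lambda\ge\eta$. ∎

At a minimizer, write $h_y=y^TQy$. By the Sherman–Morrison formula, adding $yy^T$ to both $B$ and $Y$ lowers $H$ by
$$\Gamma_y=\frac{\eta^2Qyy^TQ}{1+h_y}+k(t)\int\big[\phi_x(B)-\phi_x(B+yy^T)\big]xx^Td\mu(x).$$
The first term has norm at most $\eta$, because $\eta Q^2\preceq Q$.

**Lemma 3.2.** *Let $c$ be a constant. Suppose that for every $t$ and $Y$, at a minimizer, there are matrices $0\preceq J_y\preceq\Gamma_y$ with*
$$\operatorname{tr}(\rho\,\partial_tH)-\int\operatorname{tr}(\rho J_y)\,d\mu(y)+\frac\beta2\int\|J_y\|\operatorname{tr}(\rho J_y)\,d\mu(y)\le c\operatorname{tr}\rho. \tag{4}$$
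*Then $\mathbb E\operatorname{tr}e^{\beta(C(1)-X)}\le e^{\beta c}Z(0,0)$.*

*Proof:* Use $B+yy^T$ as a trial matrix. Monotonicity, Golden–Thompson and the bound $e^{-s}\le1-s+s^2/2$ for $s\ge0$ give
$$Z(t,Y+yy^T)\le\operatorname{tr}(\rho e^{-\beta J_y})\le Z(t,Y)-\beta\operatorname{tr}(\rho J_y)+\tfrac{\beta^2}2\|J_y\|\operatorname{tr}(\rho J_y).$$
Keeping $B$ fixed shows that the upper right derivative $\partial_t^+Z$ is at most $\beta\operatorname{tr}(\rho\,\partial_tH)$. Therefore
$$\partial_t^+Z(t,Y)+\int\big[Z(t,Y+yy^T)-Z(t,Y)\big]d\mu(y)\le\beta c\,Z(t,Y).$$

The function $Z$ is nonincreasing in $Y$, and $\partial_tH$ is uniformly bounded. So $Z$ is bounded and uniformly Lipschitz in $t$, and $F(t)=\mathbb EZ(t,X_t)$ is Lipschitz. Two or more points arrive in an interval of length $s$ with probability $O(s^2)$. The reverse Fatou lemma thus bounds the upper right derivative of $F$ by $\beta cF$, and $F(1)\le e^{\beta c}F(0)$. Finally, $H(1,B,X)\succeq C(1)-X$ for every $B$. ∎

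The first inequality compares $X$ with a deterministic matrix in which each vector is discounted according to its size.

**Theorem 3.3.** *Let $\nu=\max_{|u|=1}\int\langle x,u\rangle^4d\mu(x)$. For any $B_0\succ0$ put*
$$M=\int\frac{xx^T}{1+x^TB_0^{-1}x}\,d\mu(x)-B_0 .$$
*Then $\mathbb E\operatorname{tr}e^{\beta(M-X)}\le m\,e^{\beta^2\nu/2}$ for all $\beta>0$. If $\Sigma=I$ and $|x|^2\le r<1$ on the support of $\mu$, the same holds with $(1-\sqrt r)^2I$ in place of $M$.*

*Proof:* Take
$$\phi_x(B)=\frac{x^TB^{-1}x}{1+x^TB^{-1}x},\qquad k(t)=1-t,\qquad C(t)=t\Sigma-B_0-\int\phi_x(B_0)\,xx^Td\mu .$$
Then $C(1)=M$, and
$$D_x=\frac{Qxx^TQ}{(1+h_x)^2},\qquad \partial_tH=\int\frac{xx^T}{1+h_x}\,d\mu(x).$$
Adding $yy^T$ to $B$ lowers $h_x$ by $(x^TQy)^2/(1+h_y)$. Since $h\mapsto h/(1+h)$ is concave, it lowers $\phi_x$ by at least $y^TD_xy/(1+h_y)$. We may therefore take
$$J_y=\frac1{1+h_y}\Big[\eta^2Qyy^TQ+(1-t)\int(y^TD_xy)\,xx^Td\mu(x)\Big].$$
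By (3), $\operatorname{tr}(\rho J_y)=y^T\rho y/(1+h_y)$. So the first two terms of (4) cancel.

For a unit vector $u$, Cauchy–Schwarz gives $\int\langle x,Qy\rangle^2\langle x,u\rangle^2d\mu(x)\le\nu|Qy|^2$. Hence
$$\|J_y\|\le\eta+(1-t)\,\nu\,\frac{|Qy|^2}{1+h_y}.$$
Using the trace of (3) in the last step, we find
$$\int\|J_y\|\operatorname{tr}(\rho J_y)\,d\mu\le\eta\operatorname{tr}(\rho\Sigma)+\nu(1-t)\int(y^T\rho y)\operatorname{tr}D_y\,d\mu\le(\eta\|\Sigma\|+\nu)\operatorname{tr}\rho .$$
Thus (4) holds with $c=\beta(\eta\|\Sigma\|+\nu)/2$. The trial matrix $B_0$ gives $Z(0,0)\le\operatorname{tr}e^{\beta\eta^2B_0^{-1}}$. Apply Lemma 3.2 and let $\eta\to0$.

For the last claim, $B_0=(\sqrt r-r)I$ gives $M\succeq(1-\sqrt r)^2I$. ∎

Rare large values of $\langle x,u\rangle$ can inflate $\nu$ without harming the lower tail. A bound that has a converse must ignore them, and the next one does.

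**Theorem 3.4.** *Suppose that $\Sigma\preceq I$ and that $|x|^2\le r$ on the support of $\mu$. Let $\tau>0$, and let $A$ be a symmetric matrix with*
$$\int\min\{\langle x,u\rangle^2,\tau\}\,d\mu(x)\ge u^TAu\quad\text{for all unit vectors }u. \tag{5}$$
*Then for all $k,\beta>0$,*
$$\mathbb E\operatorname{tr}e^{\beta(A-X)}\le m\exp\Big(\beta\Big(\frac2{\sqrt k}+kr\Big)+\frac{\beta^2k\tau}2\Big).$$

*Proof:* Let $\chi(h)=h^2/(1+h)^2$ and $Q_s=(B+sI)^{-1}$. Take $k(t)=k$, $C(t)=tA$, and
$$\phi_x(B)=\int_0^\infty\chi(x^TQ_sx)\,ds .$$
Then $\phi_x\le\int_0^\infty\chi(|x|^2/s)\,ds=|x|^2\le r$. Since $\frac d{ds}x^TQ_sx=-|Q_sx|^2$, we also have
$$D_x=\int_0^\infty\chi'(x^TQ_sx)\,Q_sxx^TQ_s\,ds,\qquad \operatorname{tr}D_x=\chi(h_x)\le1 .$$

*The effect of one point.* Fix $s$ and put $h=x^TQ_sx$. Adding $yy^T$ to $B$ replaces $h$ by
$$\tilde h=h-\frac{(x^TQ_sy)^2}{1+y^TQ_sy}.$$
Cauchy–Schwarz and $y^TQ_sy\le h_y$ give $\tilde h\ge h/(1+h_y)$. The function $\chi'(h)/h=2/(1+h)^3$ is decreasing, so $\chi'\ge\chi'(h)/(1+h_y)$ on $[\tilde h,h]$. Therefore
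$$\chi(h)-\chi(\tilde h)\ge\frac{\chi'(h)\,(x^TQ_sy)^2}{(1+h_y)^2}.$$
Integrating over $s$ gives $\phi_x(B)-\phi_x(B+yy^T)\ge y^TD_xy/(1+h_y)^2$. We may therefore take
$$J_y=\frac1{(1+h_y)^2}\Big[\eta^2Qyy^TQ+k\int\min\{y^TD_xy,\tau\}\,xx^Td\mu(x)\Big],$$
and then $\|J_y\|\le\eta+k\tau$.

*The total effect.* Write $\operatorname{tr}(\rho J_y)=g(y)/(1+h_y)^2$, where
$$g(y)=\eta^2y^TQ\rho Qy+k\int(x^T\rho x)\min\{y^TD_xy,\tau\}\,d\mu(x).$$
By (3), $g(y)\le y^T\rho y$. In particular $\int\operatorname{tr}(\rho J_y)\,d\mu\le\operatorname{tr}\rho$.

Let $D_x=\sum_id_iu_iu_i^T$ be a spectral decomposition. As $d_i\ge0$ and $\sum_id_i\le1$,
$$\min\{y^TD_xy,\tau\}\ge\sum_id_i\min\{\langle y,u_i\rangle^2,\tau\}.$$
By (5), the integral of the right side over $y$ is at least $\operatorname{tr}(D_xA)$. Condition (5) also implies $\Sigma\succeq A$. Combining these facts with (3) gives
$$\int g\,d\mu\ge\operatorname{tr}(\rho A).$$

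It remains to account for the factor $(1+h_y)^{-2}$. We have $1-(1+h)^{-2}\le2\sqrt{\chi(h)}$, and the trace of (3) gives $k\int(y^T\rho y)\chi(h_y)\,d\mu\le\operatorname{tr}\rho$. By Cauchy–Schwarz,
$$\int\big[g(y)-\operatorname{tr}(\rho J_y)\big]d\mu\le2\int(y^T\rho y)\sqrt{\chi(h_y)}\,d\mu\le\frac2{\sqrt k}\operatorname{tr}\rho .$$

Since $\partial_tH=A$, condition (4) holds with $c=2/\sqrt k+\beta(\eta+k\tau)/2$. The trial matrix $\eta I$ gives $Z(0,0)\le m\,e^{\beta(2\eta+kr)}$. Apply Lemma 3.2 and let $\eta\to0$. ∎

**Remark 1.** Theorem 3.3 also applies to sample covariance matrices. Let $x\in\mathbb R^m$ satisfy $\mathbb Exx^T=I$, $|x|^2\le Km$, and $\mathbb E\langle x,u\rangle^4\le h$ for all unit $u$. Let $\hat\Sigma$ be the average of $xx^T$ over $N>Km$ independent copies. Then
$$\mathbb P\Big[\lambda_{\min}(\hat\Sigma)\le\big(1-\sqrt{Km/N}\big)^2-s\Big]\le2m\,e^{-Ns^2/(2h)} .$$
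To see this, let $\mu$ be $N$ times the law of $x/\sqrt N$. An independent Poisson count of mean $N$ is at most $N$ with probability at least $1/2$, and on that event $X\preceq\hat\Sigma$. Thus $O(Km+h\log m)$ samples suffice for a constant lower bound, compared with $O(Km\log m)$ from [9] and $O(hm)$ from [12]. For $K=1$ the main term is the Marchenko–Pastur edge. ◊

## IV. Spectral Connectivity of Random Graphs and Their Unions

We first pass from Poisson sums to graphs. Let $N_e$ be independent Poisson variables with means $w_e$, and realize $\xi_e$ as the indicator of $N_e\ge1$. Then $\mathbb E[N_e/w_e\mid\xi_e]=\xi_e/p_e$.

For $E_0\subseteq E$, let $\mu$ place mass $w_e$ at $x_e=z_e/\sqrt{w_e}$ for each $e\in E_0$. Then $\Sigma\preceq I$, $|x_e|^2=\ell_e/w_e$, and $\mathbb E[X\mid\xi]\preceq L^{-1/2}\hat LL^{-1/2}$. Jensen's inequality gives, for every symmetric $W$,
$$\mathbb E\operatorname{tr}e^{\beta(W-L^{-1/2}\hat LL^{-1/2})}\le\mathbb E\operatorname{tr}e^{\beta(W-X)}. \tag{6}$$

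### A. Solution to Problem 1

**Theorem 4.1.** *Let $-L\preceq A\preceq L$, $0<\epsilon\le1$ and $\sigma>0$.*

*(a) If $A$ is $(\epsilon^3/108,\sigma)$-supported, then*
$$\mathbb P[\hat L\not\succeq A-\epsilon L]\le n\,e^{-\epsilon^4\sigma/648}.$$

*(b) If $A$ is not $(2400/\epsilon^3,\sigma)$-supported, then*
$$\mathbb P[\hat L\not\succeq A+\epsilon L]\ge\frac\epsilon{12}\,e^{-\sigma}.$$

*Proof:* Put $\tilde A=L^{-1/2}AL^{-1/2}$.

(a) Take $r=\epsilon^3/108$, $E_0=E(r)$ and $\tau=1/\sigma$. For a unit vector $u$, let $F=\{e\in E_0:\langle x_e,u\rangle^2>\tau\}$. Since $\Sigma\preceq I$, we have $w(F)\le\sigma$. Hence
$$\int\min\{\langle x,u\rangle^2,\tau\}\,d\mu\ge\sum_{e\in E_0\setminus F}\langle z_e,u\rangle^2\ge u^T\tilde Au,$$
which is (5) for $\tilde A$. Apply Theorem 3.4 with $k=36/\epsilon^2$, so that $2/\sqrt k+kr=2\epsilon/3$. The claim follows from (6) and (2) with $s=\epsilon/3$.

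(b) Put $R=2400/\epsilon^3$. There are a set $F$ with $w(F)\le\sigma$ and a unit vector $u$ such that, with $E'=E(R)\setminus F$,
$$\sum_{e\in E'}\langle z_e,u\rangle^2<a:=u^T\tilde Au\le1 .$$
The set $F$ is absent with probability at least $e^{-\sigma}$. Condition on this event. The remaining edges $E''=E\setminus(E(R)\cup F)$ satisfy $p_e\le w_e<\ell_e/R\le1/R$.

We correct $u$ so that it nearly avoids the present edges of $E''$. Let
$$g=\sum_{e\in E''}\xi_e\frac{\langle z_e,u\rangle}{\ell_e}z_e,\qquad f=u-g .$$
Since $\sum_{e\in E''}(p_e/\ell_e)z_ez_e^T\preceq I/R$, independence gives
$$|\mathbb Eg|\le\frac1R,\qquad \mathbb E|g|^2\le\frac1{R^2}+\sum_{e\in E''}\frac{p_e}{\ell_e}\langle z_e,u\rangle^2\le\frac2R .$$
Consider the energy
$$\mathcal E=f^TL^{-1/2}\hat LL^{-1/2}f=\sum_{e\in E'\cup E''}\frac{\xi_e}{p_e}\langle z_e,f\rangle^2 .$$
The edges of $E'$ are independent of $f$. Their expected contribution is at most $a+2|\mathbb Eg|+\mathbb E|g|^2\le a+4/R$.

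For $e\in E''$, let $g_e$ be the sum defining $g$ with the term of $e$ omitted. If $\xi_e=1$, then $\langle z_e,f\rangle=-\langle z_e,g_e\rangle$. So $e$ contributes $\mathbb E\langle z_e,g_e\rangle^2$. This is at most $2\,\mathbb E\langle z_e,g\rangle^2$, because $g=g_e$ on the event $\xi_e=0$, which is independent of $g_e$ and has probability at least $1/2$. The edges of $E''$ thus contribute at most $2\,\mathbb E|g|^2\le4/R$.

It follows that $\mathbb E\mathcal E\le a+8/R\le a+\epsilon/4$. Markov's inequality gives
$$\mathbb P[\mathcal E<a+\epsilon/2]\ge\frac{\epsilon/4}{a+\epsilon/2}\ge\frac\epsilon6,\qquad \mathbb P[|g|>\epsilon/10]\le\frac{200}{R\epsilon^2}=\frac\epsilon{12}.$$
So with probability at least $\epsilon/12$, both $\mathcal E<a+\epsilon/2$ and $|g|\le\epsilon/10$. Since $-I\preceq\tilde A+\epsilon I\preceq2I$, on that event
$$f^T(\tilde A+\epsilon I)f\ge a+\epsilon-4|g|-|g|^2>a+\epsilon/2>\mathcal E .$$
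Hence $\hat L\not\succeq A+\epsilon L$. ∎

Because intensities add, Theorem 4.1 covers unions whose edge probabilities vary with time. For identically distributed graphs it gives a threshold. Using the intensities of a single graph, define
$$T^*(A,\delta)=\inf\big\{t>0: A\text{ is }\big(t,\ t^{-1}\log(1/\delta)\big)\text{-supported}\big\}.$$
This is finite whenever $A\preceq L$.

**Theorem 4.2** (Solution to Problem 1). *Let $-L\preceq A\preceq L$, $0<\epsilon\le1$ and $0<\delta\le\min\{1/n,\ \epsilon^2/150\}$.*

*(a) If $T>1296\,\epsilon^{-4}\,T^*(A,\delta)$, then $\mathbb P[\hat L_T\succeq A-\epsilon L]\ge1-\delta$.*

*(b) If $T<\epsilon^3\,T^*(A,\delta)/2400$, then $\mathbb P[\hat L_T\succeq A+\epsilon L]<1-\delta$.*

*Proof:* A matrix is $(t,t^{-1}\log(1/\delta))$-supported for a single graph exactly when it is $(t/T,(T/t)\log(1/\delta))$-supported for the union.

For (a), take $t=\epsilon^4T/1296>T^*$. Then $t/T\le\epsilon^3/108$, and Theorem 4.1(a) bounds the failure probability by $n\delta^2\le\delta$.

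For (b), take $t=2400\,T/\epsilon^3<T^*$. Then $T/t\le1/2$, and Theorem 4.1(b) shows that the failure probability is at least $\epsilon\sqrt\delta/12>\delta$. ∎

### B. Algebraic Connectivity

The additive tolerance $\epsilon L$ becomes a relative error in $\lambda_2$ for every level that is reached after half of the mean Laplacian is supported.

**Corollary 4.3.** *Let $0<\epsilon\le1$, $0<(1+\epsilon)\gamma\le\lambda_2(L)$ and $0<\delta\le\min\{1/n,\ \epsilon^2/600\}$. Put $T_\gamma=T^*(\gamma I,\delta)$ and $T_0=T^*(L/2,\delta)$.*

*(a) If $T>1296\,(2/\epsilon)^4\max\{T_0,T_\gamma\}$, then $\mathbb P[\lambda_2(\hat L_T)\ge(1-\epsilon)\gamma]\ge1-\delta$.*

*(b) If $T_\gamma>T_0$ and $T<(\epsilon/2)^3\,T_\gamma/2400$, then $\mathbb P[\lambda_2(\hat L_T)\ge(1+\epsilon)\gamma]<1-\delta$.*

*Proof:* A convex combination of supported matrices is supported. For (a), the matrix $A=(1-\epsilon)\gamma I+\epsilon L/2$ therefore has $T^*(A,\delta)\le\max\{T_0,T_\gamma\}$. For (b), take $A=(1+\epsilon)\gamma I-\epsilon L/2$. Then $\gamma I$ is a convex combination of $A$ and $L/2$, so $T_\gamma>T_0$ forces $T^*(A,\delta)\ge T_\gamma$. In both cases apply Theorem 4.2 with $\epsilon/2$. ∎

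The next bound has small explicit constants and is better suited to numerical use.

**Theorem 4.4.** *Put*
$$r=\max_e\frac{\ell_e}{w_e},\qquad \nu=\max_{f\ne0}\frac{\sum_ec_e^2\,(b_e^Tf)^4/w_e}{(f^TLf)^2}\le r,$$
*and suppose $r<1$. For $s>0$, with probability at least $1-n\,e^{-s^2/(2\nu)}$,*
$$\hat L\succ\big((1-\sqrt r)^2-s\big)L .$$
*Moreover,*
$$\big((1-\sqrt r)^2-\sqrt{2\nu\log n}\big)\lambda_2(L)\le\mathbb E\lambda_2(\hat L)\le\lambda_2(L).$$

*Proof:* Take $E_0=E$, so that $\Sigma=I$, and combine Theorem 3.3 with (6) and (2). For the lower bound on the expectation, use $\lambda_2(\hat L)\ge\lambda_{\min}(L^{-1/2}\hat LL^{-1/2})\,\lambda_2(L)$. The upper bound holds because $\lambda_2$ is concave. ∎

## V. Specific Graph Results

In this section the model is $\mathcal G(G,p)$. Thus $c_e=1$, and every edge has intensity $w=-\log(1-p)$.

### A. Complete Graph

For $K_n$ we have $L=nI$ and $\ell_e=2/n$. A unit vector $f$ with coordinate sum zero satisfies
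$$\sum_{i<j}(f_i-f_j)^4=n\sum_if_i^4+3\le n+3 .$$
Let $U_T$ be the union, let $\hat p=1-(1-p)^T$, and suppose $nTw>2$. By Theorem 4.4, with probability at least $1-\delta$,
$$\lambda_2(U_T)>n\hat p\left[\Big(1-\sqrt{\frac2{nTw}}\Big)^2-\sqrt{\frac{2(n+3)\log(n/\delta)}{n^2Tw}}\right].$$

### B. Vertex-Transitive Graphs

This class contains both families studied in [1], the complete graph and the complete graph minus a cycle. Throughout the class, the union attains any fixed fraction of its mean Laplacian within a constant multiple of the time it needs to be connected with the same confidence.

**Theorem 5.1.** *Let $G$ be simple, connected and vertex-transitive, of degree $d$. For $0<\theta<1$ and $0<\delta\le1/e$,*
$$\frac{\log(1/\delta)}{dw}\le T^*(\theta L,\delta)\le\frac{16}{1-\theta}\cdot\frac{\log(1/\delta)}{dw}.$$

*Proof:* If $t$ is below the left side, the $d$ edges at a node form an admissible set $F$. Deleting them disconnects $G$, which proves the lower bound.

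For the upper bound we show that $\ell_e\le16/d$. Let $P_\lambda$ be the eigenprojections of $L$ on $\mathbb R^n$. By transitivity, the diagonal of $P_\lambda$ is a constant $m_\lambda$, so $b_e^TP_\lambda b_e\le4m_\lambda$. The sum of $b_e^TP_\lambda b_e$ over the edges at a node $i$ is $2(LP_\lambda)_{ii}=2\lambda m_\lambda$, so also $b_e^TP_\lambda b_e\le2\lambda m_\lambda$.

Counting closed walks of length two gives $\sum_\lambda m_\lambda(d-\lambda)^2=d$, whence $\sum_{\lambda\le d/2}m_\lambda\le4/d$. Therefore
$$\ell_e=\sum_{\lambda>0}\frac{b_e^TP_\lambda b_e}\lambda\le2\cdot\frac4d+\frac4{d/2}=\frac{16}d .$$
If $t$ equals the right side in the theorem, then $E(t)=E$ and every admissible $F$ has $|F|\le(1-\theta)d/16$. By (1), $L_{E\setminus F}\succeq\theta L$. ∎

### C. Two Hubs Joined by Cables

Let $b$ be a large perfect square, and take two hubs $o$ and $o'$. Attach $b$ cables to $o$. Each cable has $b^{3/2}$ layers of $b$ nodes followed by a single tip. The hub $o$, the successive layers and the tip are joined in order by complete bipartite graphs. One edge joins each tip to $o'$.

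A cable has resistance $\varrho=2/b+(b^{3/2}-1)/b^2\sim b^{-1/2}$. Each cable edge lies in a copy of $K_{b,b}$, so its leverage is at most $2/b$. Each tip edge is in parallel with a resistance $\varrho+(1+\varrho)/(b-1)$, so its leverage is $\ell\sim b^{-1/2}$.

For a vector $f$, let $\Delta$ be its drop from $o$ to $o'$ and $a_i$ its drop along cable $i$. The resistance between the hubs is at most $2/b$, and the cables are edge-disjoint, so
$$\Delta^2\le\frac2b\,f^TLf,\qquad \sum_ia_i^2\le\varrho\,f^TLf .$$
The drop across tip edge $i$ is $\Delta-a_i$. Together with (1), this gives
$$L_F\preceq\Big(\frac{4|F|}b+2\varrho\Big)L\quad\text{for all }F\subseteq E. \tag{7}$$

Take $\delta=1/n$. If $tw<\ell$, the node $o'$ is isolated in $E(t)$. If $tw=\ell$, then $E(t)=E$ and admissible sets have $O(\sqrt b\log b)$ edges, so $L/2$ is supported by (7). Hence
$$w\,T^*(L/2,1/n)=\ell\sim b^{-1/2}.$$

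Inequality (7) also shows that every cut has at least $b/5$ edges. For small $p$ there are therefore three distinct scales:

- The union is connected once $Tw$ is of order $b^{-1}\log n$, by [4].
- It attains a constant fraction of its mean Laplacian when $Tw$ is of order $b^{-1/2}$, by Theorem 4.2.
- Proposition 1 applies only when $Tw$ is of order $b^{-1/2}\log n$.

## VI. Conclusion

For every finite graph and all edge probabilities, the number of random graphs needed for their union to dominate a given matrix is determined by $T^*$, up to the tolerance $\epsilon L$ and factors depending only on $\epsilon$.

Three questions remain open. Theorem 4.2 concerns failure probabilities at most $1/n$, and a constant failure probability may need a finer criterion. For $\lambda_2$ alone, Corollary 4.3 is two-sided only when $T_\gamma>T_0$. Finally, we have not given an efficient algorithm for approximating $T^*$ on a general graph.
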